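# SIMULTANEOUS ESTIMATION OF DIMENSION, SUBSPACE AND BANDWIDTH FOR TIME-TO-EVENT DATA: A COUNTEREXAMPLE AND A SHORT PROOF FOR A MODIFIED CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Chan (2020) state that, for right-censored data, one cross-validation criterion yields a consistent structural dimension, a rate-optimal bandwidth and an asymptotically normal basis of the central subspace. We show that the population version of their criterion has the same value at every subspace. Read strictly, their assumptions are contradictory, so their theorem holds only vacuously. When smoothness is required only on the covariate support, and nonsingularity only in the free coordinates, the theorem is false. We then modify the criterion and give a short proof of all three conclusions for the modified estimator, with a different covariance matrix. That result assumes finite follow-up, a smooth model on a bounded convex covariate support, and a kernel of order greater than half the structural dimension. Censoring may depend on all covariates.

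*Key words and phrases:* Central subspace, cross-validation, martingale residual, structural dimension, U-statistic.

## 1. Introduction

Sufficient dimension reduction (Li (1991); Cook (1998)) looks for a few linear combinations of the covariates that determine the law of a response. When the response is a censored survival time, a kernel method must choose the number of combinations, their coefficients and a bandwidth, while allowing censoring to depend on other directions.

For a given dimension, Zhao, Ma and Lu (2017) and Sun et al. (2019) obtained asymptotically normal estimators from counting process estimating equations. For uncensored data, Huang and Chiang (2017) made all three choices by one cross-validation criterion. Theorem 1 of Huang and Chan (2020), hereafter HC, asserts that this can be done under censoring by using squared martingale residuals. Its proof is an outline that refers to Huang and Chiang (2017) for the main approximations.

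Our aim was to simplify that proof. It turns out that the theorem is either vacuous or false, depending on how its assumptions are read. The cause is the classical variance identity for counting process martingales (Andersen et al. (1993)). Therneau and Grambsch (2000, Chapter 4) caution against judging fit by sums of squared martingale residuals, but we know of no earlier account of the consequence for HC's theorem.

A substantive positive result therefore needs a different estimator. We average the residuals against test functions before squaring them, and add an estimate of the smoothing risk. The criterion is built from two U-statistics of order two. Its analysis needs no random denominators, no second derivatives of estimators, and no limit theory for overfitted bases.

Section 2 gives the negative results, Section 3 the modified estimator, and Section 4 some limitations. The longer proofs are in the Appendix. No lemma of HC or of Huang and Chiang (2017) is used.

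## 2. The Model and the Cross-Validation Criterion

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(Y,\delta,X)$, where $Y=T\wedge C\le\tau$, $\delta=1(T\le C)$, $X\in\mathbb R^p$ and $T\perp\!\!\!\perp C\mid X$. Put $N_t=1(Y\le t,\delta=1)$ and $R_t=1(Y\ge t)$.

A subspace is *sufficient* if, for almost every $t\le\tau$, the conditional hazard $\lambda_T(t\mid x)$ depends on $x$ only through its projection on that subspace. The central subspace is the sufficient subspace contained in all others. It has dimension $d_0$ and basis $B_0$. As HC recommend, we use the coordinates of Ma and Zhu (2013): $B=(I_d,\theta^{\mathrm T})^{\mathrm T}$ with $\theta\in\mathbb R^{(p-d)\times d}$.

For any $B$, including the empty basis when $d=0$, define

$$\Lambda_B(t,u)=\int_0^t\frac{E(dN_s\mid B^{\mathrm T}X=u)}{E(R_s\mid B^{\mathrm T}X=u)},\qquad M_t^B=N_t-\Lambda_B(t\wedge Y,B^{\mathrm T}X).$$

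Let $K$ be a kernel of order $q$ and let $\mathcal K(u)=\prod_{k=1}^dK(u_k)$. For any kernel $\Gamma$ on $\mathbb R^d$, write $\Gamma_h(u)=h^{-d}\Gamma(u/h)$. HC minimize

$$\mathrm{CV}(B,h)=\frac1n\sum_i\int\{N_{it}-\widehat\Lambda_i(t\wedge Y_i)\}^2\,d\widehat F_Y(t),\qquad
\widehat\Lambda_i(t)=\int_0^t\frac{\sum_{j\ne i}\mathcal K_h\{B^{\mathrm T}(X_j-X_i)\}\,dN_{js}}{\sum_{j\ne i}\mathcal K_h\{B^{\mathrm T}(X_j-X_i)\}R_{js}},$$

where $\widehat F_Y$ is the empirical version of the distribution $F_Y$ of $Y$. The value $\mathrm{CV}(0)$ for $d=0$ uses the Nelson–Aalen estimator. The population criterion and HC's measure of misspecification are

$$Q(B)=\int E(M_t^B)^2\,dF_Y(t),\qquad b_0^2(B)=\int E(M_t^B-M_t^{B_0})^2\,dF_Y(t).$$

Their assumptions are as follows.

- **A1.** The density of $B^{\mathrm T}X$, and the conditional means of $R_t$ and $N_t$ given $B^{\mathrm T}X$, have uniformly Lipschitz derivatives of order $q+2$. The conditional mean of $(X-x)^{\otimes m}$, $m\le2$, has such derivatives of order $q+m$.
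- **A2.** That density and the conditional mean of $R_t$ are bounded away from zero on the support.
- **A3.** The bandwidth has exact order $n^{-\kappa}$ for some $\kappa\in(1/(4q),\,1/\max\{2d+2,d+4\})$.
- **A4.** The function $b_0^2$ is bounded away from zero for $d<d_0$, and vanishes only at $B_0$ for $d=d_0$.
- **A5.** The matrix $V$ below is nonsingular at the limiting sufficient basis in each dimension $d\ge d_0$.

With $\Lambda^{[m]}$ denoting the $m$th derivative of $\Lambda_B(t,B^{\mathrm T}X)$ in $B$,

$$V(B)=E\int\big\{\Lambda^{[1]}(t\wedge Y)^{\otimes2}-M_t^B\Lambda^{[2]}(t\wedge Y)\big\}\,dF_Y(t).$$

HC's theorem says that A1–A5 imply

$$\mathrm{pr}(\widehat d=d_0)\to1,\qquad \widehat h=O_p\{n^{-1/(2q+d_0)}\},\qquad \sqrt n\,\mathrm{vec}(\widehat B-B_0)1(\widehat d=d_0)\xrightarrow{d}\mathcal N(0,\Sigma),\tag{2.1}$$

where $\Sigma$ is a sandwich matrix with outer factors $V^{-1}(B_0)$.

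**Proposition 1.** *If $E(R_t\mid B^{\mathrm T}X)$ is bounded away from zero for $t\le\tau$, then $Q(B)=\int EN_t\,dF_Y(t)$, whatever $B$ and $d$ are. If this holds near $B$, and $\Lambda^{[1]},\Lambda^{[2]}$ exist and are bounded there, then $V(B)=0$.*

*Proof.* The function $\Lambda_B$ is bounded and continuous in time, and $N_t^2=N_t$. Expanding the square gives

$$(M_t^B)^2=N_t-2\int_0^t\Lambda_B(s,B^{\mathrm T}X)\{dN_s-R_s\,d\Lambda_B(s,B^{\mathrm T}X)\}.$$

By the definition of $\Lambda_B$, the integral has mean zero given $B^{\mathrm T}X$. This proves the first assertion. Differentiation under the expectation shows that $2V$ is the Hessian of the constant function $Q$. ∎

HC's argument rests on their equation (3.2), which says that $Q(B)=Q(B_0)+b_0^2(B)$. That equation omits a cross term. By Proposition 1, the omitted term is exactly $-b_0^2(B)$.

**Corollary 1.** *No model satisfies A1–A5, so that HC's theorem holds vacuously, in either of the following cases:*

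1. *A1 is required on all of $\mathbb R^d$;*
2. *$1\le d_0<p$, and the derivatives $\Lambda^{[1]},\Lambda^{[2]}$ are bounded near $B_0$.*

*Proof.* In case 1, the density of $B^{\mathrm T}X$ is continuous, at least some $c>0$ on its support, and zero elsewhere. The support is then open and closed, so it is all of $\mathbb R^d$, and the density is not integrable. In case 2, Proposition 1 contradicts A5. ∎

To give the theorem content, one must read A1 on the support only. One must also read A5 in the free coordinates $\theta$, since rescaling $B$ changes nothing. The assumptions can then be satisfied, and the theorem fails.

Consider the following models. Let $X=(W,X')$, where $W$ has a positive $C^\infty$ density $f_W$ on $[0,1]$, and $X'$ is independent of $W$ and uniform on $[0,1]^{p-1}$. Let $C=\tau=1$, and let $\lambda_T(t\mid X)=\lambda(W)$ for $t\le1$. Here $\lambda$ is a nonzero $C^\infty$ function with compact support in $(0,1)$ and $0\le\lambda\le1$. Thus $d_0=1$ and $\theta_0=0$.

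When $p=1$, these models satisfy the assumptions in the reading just given. Indeed, $E(R_t\mid W)=1-E(N_t\mid W)=e^{-t\lambda(W)}$ is smooth and at least $e^{-1}$. Assumption A4 holds because $\lambda$ is not constant, and A5 imposes nothing because there is no free coordinate.

We use HC's kernel $K(u)=(105/64)(1-3u^2)(1-u^2)^21(|u|\le1)$, for which $q=4$ and $\mu_4=\int u^4K=-1/33$.

**Theorem 1.** *In these models, fix $0<\gamma\le\alpha<1/5$. There is a constant $c$, depending on $(f_W,\lambda)$, such that*

$$\mathrm{CV}(B,h)-\mathrm{CV}(0)=\{c+o_p(1)\}h^4\tag{2.2}$$

*uniformly over $|\theta|\le n^{-2/5}$ and $h\in[n^{-\alpha},n^{-\gamma}]$. Both signs of $c$ occur.*

1. *If $c>0$ and $h$ is searched over any subset of this interval, then $\mathrm{pr}(\widehat d=1,\,|\widehat B-B_0|\le n^{-2/5})\to0$. Hence (2.1) fails for every $p$. For $p=1$, $\mathrm{pr}(\widehat d=d_0)\to0$.*
2. *If $c<0$, $p=1$ and the whole interval is searched, then $n^\gamma\widehat h\to1$ in probability. Hence the bandwidth assertion in (2.1) fails when $\gamma<1/9$.*

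For $d=1$, every bandwidth window allowed by A3 eventually lies in such an interval, including the optimal window $h\asymp n^{-1/9}$. The theorem applies both to global minimization over $d$ and to HC's forward search, which stops at the first increase.

**Remark 1.** HC introduce $\Lambda^{[m]}$ as limits of derivatives of the kernel estimator. Their displayed formulas also factor $E\{R_t(X-x)^{\otimes m}\mid B^{\mathrm T}X\}$ into a product, which is valid when $(Y,\delta)\perp\!\!\!\perp X\mid B^{\mathrm T}X$. We have used the derivatives. Theorem 1 and the constancy of $Q$ do not depend on this choice.

## 3. The Modified Estimator

Let $e(t,x)$ denote the function $\omega\mapsto\exp\{\mathrm i\,\omega^{\mathrm T}(t,x)\}$ in $L^2(\nu)$, where $\nu$ is the uniform distribution on $[-1,1]^{p+1}$. This space has inner product $\langle v,w\rangle=\mathrm{Re}\int v\bar w\,d\nu$ and norm $\|\cdot\|$. Put

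$$L=2\mathcal K-\mathcal K*\mathcal K,\qquad J=(L-\mathcal K)*(L-\mathcal K),$$

and define

$$U_n(B,h)=\frac1{n(n-1)}\sum_{i\ne j}L_h\{B^{\mathrm T}(X_i-X_j)\}\int\{e(t,X_i)-e(t,X_j)\}R_{jt}\,dN_{it},$$

$$\widehat\rho(B,h)=\frac1{n(n-1)}\sum_{i\ne j}J_h\{B^{\mathrm T}(X_i-X_j)\}(Y_i\wedge Y_j)+\frac{\bar Y\int\mathcal K^2}{nh^d}.$$

For $d=0$, set $L_h=1$ and $\widehat\rho=0$.

The statistic $U_n$ is obtained from HC's leave-one-out residual increments, computed with kernel $L$. Each increment is multiplied by its own denominator and by $e(t,X_i)$, and the results are averaged. The statistic $\widehat\rho$ estimates the asymptotic mean integrated squared error of the smoothed risk set $n^{-1}\sum_iR_{it}\mathcal K_h(B^{\mathrm T}X_i-u)$, namely

$$\rho(B,h)=\beta(B)h^{2q}+\frac{v_d}{nh^d}.$$

The positive quantities $\beta(B)$ and $v_d$ are given in Appendix A.1.

Fix $0<\gamma<1/(2q+p)$ and compact sets $\Theta_d$. Let $(\widetilde d,\widetilde\theta,\widetilde h)$, with corresponding basis $\widetilde B$, minimize

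$$\|U_n(B,h)\|^2+\widehat\rho(B,h)\tag{3.1}$$

over $0\le d\le p$, $\theta\in\Theta_d$ and $h\in[n^{-1/d},n^{-\gamma}]$.

**Theorem 2.** *Under Assumptions C1–C3 of Appendix A.1, $\mathrm{pr}(\widetilde d=d_0)\to1$. If $d_0\ge1$, then*

$$\widetilde h/h_0\xrightarrow{p}1,\qquad h_0=\left\{\frac{d_0v_{d_0}}{2q\beta(B_0)\,n}\right\}^{1/(2q+d_0)}.$$

*If $1\le d_0<p$, then*

$$\sqrt n\,\mathrm{vec}(\widetilde\theta-\theta_0)1(\widetilde d=d_0)\xrightarrow{d}\mathcal N\big(0,\ \Omega^{-1}E(\Psi\Psi^{\mathrm T})\Omega^{-1}\big),$$

*where $\Omega$ and $\Psi$ are defined in (A.2), and $\Omega$ is nonsingular.*

Identifiability and nonsingularity, which correspond to A4 and A5, are proved here rather than assumed. The density of $B^{\mathrm T}X$ need not be bounded below.

**Remark 2.** The ingredients of (3.1) are known.

- The closest estimating functions are those of Zhao, Ma and Lu (2017) and Sun et al. (2019). Penalizing a moment criterion to select the dimension is in the spirit of Ma and Zhang (2015).
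- Integrated moment conditions come from Bierens (1982) and Domínguez and Lobato (2004), and cumulative martingale residuals from Lin, Wei and Ying (1993).
- Clearing the denominator follows Powell, Stock and Stoker (1989) and Delgado and González Manteiga (2001).
- The small bias of the twicing kernel $L$ is due to Newey, Hsieh and Robins (2004).
- The penalty adapts the bandwidth criteria of Taylor (1989) and Hall, Marron and Park (1992).

## 4. Discussion

A martingale residual has the same second moment whichever covariates are used to compensate it. The minimizer of HC's criterion is therefore determined by lower-order terms. In Theorem 1 the deciding term is a smoothing bias, whose sign depends on the hazard and the design. We do not claim that their procedure fails in every model, and we have not repeated their simulations.

Theorem 2 recovers the three conclusions of (2.1) from one criterion, without inverse weights. It concerns a different estimator under different assumptions. In particular, the covariate density must vanish smoothly at the boundary, the kernel order is the same in all dimensions, and the minimization over $d$ is global. The bandwidth has the rate in (2.1), but its constant is optimal for the smoothed risk set rather than the cumulative hazard. Finite-sample performance remains to be studied.

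## A. Appendix

### A.1. Notation and Assumptions

Let $f$ be the density of $X$. Put $g(t,x)=f(x)E(R_t\mid X=x)$ and $a(t,x)=g(t,x)\lambda_T(t\mid x)$.

- **C1.** The horizon $\tau$ is finite, the set $\mathcal X=\{f>0\}$ is bounded, open and convex, and $g>0$ on $[0,\tau)\times\mathcal X$.
- **C2.** Extended by zero outside $\mathcal X$, the functions $g$ and $a$ have continuous $x$-derivatives of orders $0,\dots,q+1$ on $\mathbb R^p$, bounded uniformly in $t$.
- **C3.** The kernel $K$ is symmetric and compactly supported, has a Lipschitz derivative, and has even order $q\ge2$, with $\mu_q=\int u^qK\ne0$ and $2q>d_0$. The central subspace has a basis $(I_{d_0},\theta_0^{\mathrm T})^{\mathrm T}$ with $\theta_0$ interior to $\Theta_{d_0}$.

For example, C1 and C2 hold when $f$ is a smooth bump on a ball, failure and dropout follow Cox models with bounded baseline hazards, and follow-up ends at $\tau$.

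Split $x=(x_1,x_2)$ so that $B^{\mathrm T}x=x_1+\theta^{\mathrm T}x_2$. For a function $F(t,x)$, write

$$F_B(t,u)=\int F\{t,(u-\theta^{\mathrm T}x_2,x_2)\}\,dx_2.$$

For $F\in\{g,a,eg,ea\}$, the function $F_B$ has bounded support in $u$ and bounded continuous derivatives in $(u,\theta)$ up to order $q+1$. These bounds are uniform in $t$, $\omega$ and bounded $\theta$. In particular, the density $g_B(0,\cdot)$ of $B^{\mathrm T}X$ is bounded.

For $d\ge1$, set

$$v_d=EY\int\mathcal K^2,\qquad \beta(B)=\Big(\frac{\mu_q}{q!}\Big)^2\iint\Big(\sum_k\partial_{u_k}^qg_B\Big)^2du\,dt.$$

The function $\beta$ is continuous. It is positive because $g_B\not\equiv0$ and the Fourier multiplier $\sum_k\xi_k^q$ vanishes only at the origin.

With $\lambda_B=a_B/g_B$, and with functions subscripted by $B$ evaluated at $(t,B^{\mathrm T}x)$ or $(t,B^{\mathrm T}X)$, define

$$U(B)=\iint e\,(a\,g_B-g\,a_B)\,dx\,dt=\iint e\,g\,g_B\,(\lambda_T-\lambda_B)\,dx\,dt,\tag{A.1}$$

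$$\ell_B(Z)=\int\{e(t,X)g_B-(eg)_B\}\,dN_t-\int\{e(t,X)a_B-(ea)_B\}R_t\,dt.$$

Note that $E\ell_B=2U(B)$. Let $\nabla=(\partial_k)$ be the gradient in $\mathrm{vec}(\theta)$, and put

$$\Omega_{kl}=\langle\partial_kU(B_0),\partial_lU(B_0)\rangle,\qquad \Psi_k=\langle\partial_kU(B_0),\ell_{B_0}(Z)\rangle.\tag{A.2}$$

Below, $\mathbb P_n$ is the sample mean, $C$ denotes a generic constant, and $\epsilon>0$ is fixed but arbitrarily small.

### A.2. Preliminary Lemmas

We use two classical inequalities, valid for $r\ge2$ (Hall and Heyde (1980, Chapter 2); Protter (2005, Chapter IV)). The Burkholder–Davis–Gundy inequality states that $E\sup|M|^r\le C_rE[M]^{r/2}$ for a martingale $M$ starting at zero, with total quadratic variation $[M]$. Rosenthal's inequality states that, for independent centered variables,

$$E\Big|\sum\xi_j\Big|^r\le C_r\Big\{\Big(\sum E|\xi_j|^2\Big)^{r/2}+\sum E|\xi_j|^r\Big\}.$$

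In particular, suppose there are at most $n$ summands, $nh^d\ge1$, and $E|\xi_j|^r\le C_rh^{-d(r-1)}$ for all $r\ge2$. Then

$$\Big(E\Big|\sum\xi_j\Big|^r\Big)^{1/r}\le C_r'(n/h^d)^{1/2}.\tag{A.3}$$

Uniformity comes from high moments and a grid, as in Härdle and Marron (1985).

**Lemma 1.** *Consider at most $n^C$ random functions on a subset of a fixed bounded Euclidean set, each $n^C$-Lipschitz. Suppose that, for every $r$, their values have uniformly bounded $r$th moments. Then their joint supremum in absolute value is $O_p(n^\epsilon)$.*

*Proof.* An $n^{-C}$-net gives at most $n^{C'}$ values, which approximate all others to within one. The probability that any of them exceeds $n^\epsilon$ in absolute value is $O(n^{C'-r\epsilon})$. Take $r$ large. ∎

Lemma 1 and Rosenthal's inequality show that, uniformly in $(\theta,h)$,

$$(\mathbb P_n-E)m_{\theta,h}=O_p(n^{\epsilon-1/2}h^s)\tag{A.4}$$

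whenever $|m_{\theta,h}|\le Ch^s$, $h\ge1/n$, and $m_{\theta,h}$ is $n^C$-Lipschitz in $(\theta,h)$. Moment bounds that are uniform in $\omega$ pass to $L^2(\nu)$, since $\|v\|^r\le\int|v|^rd\nu$. Thus (A.4) and the next lemma also hold in that norm.

**Lemma 2.** *Assume C1 and C2. Let $k(z,z')=\Gamma_h\{B^{\mathrm T}(x-x')\}\psi(z,z')$, where $\Gamma$ is Lipschitz with compact support and $\psi$ is bounded. Define the projection $\pi(z)=Ek(z,Z)+Ek(Z,z)$. Uniformly over the search set in dimension $d\ge1$,*

$$\frac1{n(n-1)}\sum_{i\ne j}k(Z_i,Z_j)=Ek+(\mathbb P_n-E)\pi+O_p(n^{\epsilon-1}h^{-d/2}).$$

*Proof.* Put $k^0(z,z')=k(z,z')-Ek(z,Z)-Ek(Z,z')+Ek$. The remainder is $\sum_i\Delta_i/\{n(n-1)\}$, where

$$\Delta_i=\sum_{j<i}\{k^0(Z_i,Z_j)+k^0(Z_j,Z_i)\}$$

are martingale differences. The density of $B^{\mathrm T}X$ is bounded, so (A.3) applies to $\Delta_i$ given $Z_i$. The Burkholder–Davis–Gundy and Minkowski inequalities then bound the $L^r$ norm of $\sum_i\Delta_i$ by $C_rnh^{-d/2}$. Apply Lemma 1. ∎

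Much more general moment bounds are in Giné, Latała and Zinn (2000).

**Lemma 3.** *Assume C1–C3, and put $r_n=n^\epsilon(h^qn^{-1/2}+n^{-1}h^{-d/2})$. Uniformly over the search set in dimension $d\ge1$,*

$$\begin{aligned}
U_n&=U+(\mathbb P_n-E)\ell_B+O_p(h^{2q}+r_n),&\qquad \nabla U_n&=\nabla U+O_p(h^{2q}+n^{\epsilon-1/2}/h),\\
\widehat\rho&=\rho\{1+o_p(1)\},&\nabla\widehat\rho&=O_p(h^{2q}+r_n/h).
\end{aligned}$$

*Proof.* Lemma 2 applies to both U-statistics. It also applies to their gradients, whose kernels have the same form times $h^{-1}$. It remains to compute means and projections.

Write $D_hF=F-\mathcal K_h*F$ and $(F,G)=\iint FG\,du\,dt$. Taylor's formula gives $D_hF=O(h^q)$ when $F$ has $q$ bounded derivatives. This covers $g_B,a_B,(eg)_B,(ea)_B$ and their first derivatives in $(u,\theta)$.

The mean of $U_n$ is $((ea)_B,L_h*g_B)-(a_B,L_h*(eg)_B)$. By symmetry of $\mathcal K$,

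$$(F,L_h*G)=(F,G)-(D_hF,D_hG).$$

Hence $EU_n-U$ and its gradient are $O(h^{2q})$. The projection is $\ell_B$ with its four subscripted functions convolved with $L_h$, so it equals $\ell_B+O(h^q)$. The projection of the gradient is $O(1/h)$. Now (A.4) and $nh^d\ge1$ give the first line.

Since $Y_i\wedge Y_j=\int R_{it}R_{jt}\,dt$, the U-statistic in $\widehat\rho$ has mean

$$(\mathcal K_h*D_hg_B,\ \mathcal K_h*D_hg_B)=\beta(B)h^{2q}+O(h^{2q+1}),$$

and the gradient of this mean is $O(h^{2q})$. Its projection is $2\int R_t(J_h*g_B)(t,B^{\mathrm T}X)\,dt$, which is $O(h^q)$ together with its gradient. The random errors of the statistic and its gradient are therefore $O_p(r_n)$ and $O_p(r_n/h)$. Finally, $\bar Y\to EY$ and $r_n\le Cn^\epsilon h^{d/2}\rho=o(\rho)$. ∎

**Lemma 4.** *Under C1–C3, $U(B)=0$ if and only if $\mathrm{span}(B)\supseteq\mathrm{span}(B_0)$. If $1\le d_0<p$, then $\Omega$ is nonsingular.*

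*Proof.* By (A.1), $U(B)$ is the Fourier transform of a bounded, compactly supported function. Such a transform is analytic, so it vanishes on the cube only if the function vanishes almost everywhere. Thus $U(B)=0$ exactly when $\lambda_T(t\mid x)=\lambda_B(t,B^{\mathrm T}x)$ almost everywhere, that is, when $\mathrm{span}(B)$ is sufficient.

If the Gram matrix $\Omega$ is singular, then $U$ has zero derivative at $\theta_0$ in some matrix direction $v\ne0$. Differentiate (A.1) and use Fourier uniqueness again. For almost every $t$ and all $x\in\mathcal X$, with $u=B_0^{\mathrm T}x$,

$$x_2^{\mathrm T}v\,\nabla_u\lambda_{B_0}(t,u)+m(t,u)=0,$$

where $m$ is the derivative of $\lambda_B(t,u)$ in direction $v$ at fixed $u$. For fixed $u$, the vector $x_2$ ranges over an open set, so $v\nabla_u\lambda_{B_0}=0$. Hence $\nabla_x\lambda_T$ lies in $B_0(\ker v)$. Since $\mathcal X$ is convex, this subspace is sufficient. Its dimension is less than $d_0$, a contradiction. ∎

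### A.3. Proof of Theorem 1

Put $g_0(t,w)=f_W(w)e^{-t\lambda(w)}$, $\phi=t\lambda/g_0$, $\lambda_i=\lambda(W_i)$ and $\phi_i=\phi(t,W_i)$. Let $k_{ij}=K_h\{B^{\mathrm T}(X_i-X_j)\}/(n-1)$ for $i\ne j$, and let $k_{ii}=0$. The restrictions on $\theta$ and $h$ give

$$|\theta|+n^\epsilon(nh)^{-1/2}=o(h^2).$$

For large $n$, therefore, $k_{ij}=0$ unless $|W_i-W_j|\le2h$.

Fix a compact interval $I\subset(0,1)$ whose interior contains the support of $\lambda$. A subject with $W_i\notin I$ has no observed failure and no failing neighbor, so its residual is zero. All remainders below are uniform in $t\in[0,1]$, $\theta$, $h$, and $i$ with $W_i\in I$.

**Step 1: Kernel averages.** For a smooth function $\chi(t,w,w')$, put $F_i(w')=\chi(t,W_i,w')g_0(t,w')$. We claim that

$$\sum_jk_{ij}\chi(t,W_i,W_j)R_{jt}=
\begin{cases}F_i(W_i)+o_p(h^2)&\text{in general},\\[2pt]
\mu_4h^4F_i^{(4)}(W_i)/24+o_p(h^4)&\text{if }\chi=O(|w-w'|^2).\end{cases}\tag{A.5}$$

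Given $X_i$, the mean of the sum is the average of $(K_h*F_i)\{W_i+\theta^{\mathrm T}(X_i'-X')\}$ over an independent $X'$. By Taylor's formula, it equals

$$F_i(W_i)+\mu_4h^4F_i^{(4)}(W_i)/24+O\{|\theta||F_i'(W_i)|+|\theta|^2+h^5\}.$$

In the second case $F_i(W_i)=F_i'(W_i)=0$, so the mean has the claimed form in both cases.

For $t$ on a grid of mesh $n^{-3}$, (A.3) and Lemma 1 bound the centered sum by $O_p\{n^\epsilon(nh)^{-1/2}\}$. With probability tending to one, each grid cell contains at most one failure, and then the sum varies by $O\{1/(nh)\}$ within a cell. Both bounds gain a factor $h^2$ in the second case. This proves (A.5).

The same argument gives $\sum_j|k_{ij}|=O_p(1)$ and

$$\widehat g_i(t):=\sum_jk_{ij}R_{jt}=g_0(t,W_i)+o_p(h^2),\qquad \sum_jk_{ij}N_{jt}=\lambda_i\int_0^tg_0(s,W_i)\,ds+o_p(h^2).$$

Replacing $\widehat g_i$ by $g_0$ in $\widehat\Lambda_i$ and integrating by parts yields $\widehat\Lambda_i(t)=t\lambda_i+o_p(h^2)$. Hence

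$$\widehat\phi_i(t):=\widehat\Lambda_i(t-)/\widehat g_i(t)=\phi_i+o_p(h^2).\tag{A.6}$$

Set $\widehat\phi_i=0$ when $W_i\notin I$.

**Step 2: Jumps of the sum of squares.** Let $\widehat M_{it}=N_{it}-\widehat\Lambda_i(t\wedge Y_i)$. Suppose subject $j$ fails at time $s$. Its residual moves from $-\widehat\Lambda_j(s-)$ by $1$. The residual of each other subject $i$ at risk moves from $-\widehat\Lambda_i(s-)$ by $-k_{ij}/\widehat g_i(s)$.

Since $\widehat\Lambda_j(s-)=\widehat\phi_j\sum_ik_{ij}R_{is}$, the sum of squares changes by

$$1+2\zeta_j(s)+O_p\{1/(nh)\},\qquad \zeta_j(s)=\sum_ik_{ij}R_{is}(\widehat\phi_i-\widehat\phi_j).$$

Therefore

$$\frac1n\sum_i\widehat M_{it}^2=\mathbb P_nN_t+\frac2n\sum_j\int_0^t\zeta_j\,dN_{js}+o_p(h^4).\tag{A.7}$$

For the Nelson–Aalen residuals, a failure with $m$ subjects at risk changes the sum of squares by exactly $1-1/m$. Thus

$$\mathrm{CV}(0)=\int\mathbb P_nN_t\,d\widehat F_Y(t)+O(\log n/n).\tag{A.8}$$

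**Step 3: The martingale part.** By (A.5) and (A.6), $\zeta_j=o_p(h^2)$ uniformly over subjects with $\lambda_j>0$. Replace each denominator $\widehat g_i$ by $\max(\widehat g_i,\min g_0/2)$, and then truncate $\zeta_j/h^2$ to $[-1,1]$. Call the result $\zeta_j^*$. It is predictable and $n^C$-Lipschitz in $(\theta,h)$. With probability tending to one, it equals $\zeta_j/h^2$ for all those subjects.

The martingale $n^{-1/2}\sum_j\int_0^t\zeta_j^*(dN_{js}-R_{js}\lambda_j\,ds)$ has quadratic variation at most one. By the Burkholder–Davis–Gundy inequality and Lemma 1, it is uniformly $O_p(n^\epsilon)$. Replacing $dN_{js}$ by $R_{js}\lambda_j\,ds$ in (A.7) therefore costs $O_p(n^{\epsilon-1/2}h^2)=o_p(h^4)$.

**Step 4: The drift.** By symmetry of $k_{ij}$,

$$\frac2n\sum_j\zeta_jR_{js}\lambda_j=\frac2n\sum_iR_{is}\widehat\phi_i\sum_jk_{ij}R_{js}(\lambda_j-\lambda_i).$$

The inner sum is $o_p(h^2)$ by (A.5). By (A.6), replacing $\widehat\phi_i$ by $\phi_i$ costs $o_p(h^4)$. Symmetrizing and using the second case of (A.5), the resulting expression is

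$$-\frac1n\sum_iR_{is}\sum_jk_{ij}R_{js}(\phi_j-\phi_i)(\lambda_j-\lambda_i)=-\frac{h^4}n\sum_iR_{is}\,m(s,W_i)+o_p(h^4),$$

where, with derivatives taken in $w$,

$$m=\frac{\mu_4}{24}\big\{(g_0\phi\lambda)^{(4)}-\phi(g_0\lambda)^{(4)}-\lambda(g_0\phi)^{(4)}+\phi\lambda g_0^{(4)}\big\}.$$

Since $m$ is bounded, $\int_0^1|(\mathbb P_n-E)R_sm(s,W)|\,ds=O_p(n^{-1/2})$. Integration by parts and $g_0\phi=s\lambda$ give

$$-E\{R_sm(s,W)\}=\frac s{396}\int g_0\Pi\,dw,\qquad \Pi=(\lambda^2)^{(4)}-\lambda\lambda^{(4)}.$$

Integrating (A.7) against $\widehat F_Y$ and subtracting (A.8) proves (2.2), with

$$c=\frac1{396}\,E\int_0^Ys\int_0^1f_W(w)e^{-s\lambda(w)}\Pi(w)\,dw\,ds.$$

**Step 5: The sign.** Choose $\lambda(w)=w^2$ on $[1/3,2/3]$, so that $\Pi=24$ there. Let $f_W$ put mass $1-\eta$ on this interval. The inner integral is at least $24e^{-1}(1-\eta)-\eta\sup|\Pi|$, so $c>0$ for small $\eta$.

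For the other sign, take $f_W=1$ and $\lambda=\eta\lambda_*$ for a fixed admissible $\lambda_*$. The inner integral is $-\eta^2\int(\lambda_*'')^2+O(\eta^3)$, so $c<0$ for small $\eta$.

Under either search rule, $\widehat d=1$ requires $\mathrm{CV}(\widehat B,\widehat h)\le\mathrm{CV}(0)$. Thus (2.2) gives assertion 1. If $c<0$ and $p=1$, then $\widehat d=1$ with probability tending to one. Comparison with $h=n^{-\gamma}$ gives $\widehat h^4\ge\{1-o_p(1)\}n^{-4\gamma}$, which proves assertion 2. ∎

### A.4. Proof of Theorem 2

By Lemma 3 and (A.4), $U_n=U+o_p(1)$ uniformly for $d\ge1$. For $d=0$, $U_n$ is a U-statistic with a fixed bounded kernel, so $U_n=U+O_p(n^{-1/2})$.

Suppose $d=d_0\ge1$ and $h\in[h_0/2,2h_0]$. Then $r_n=O(n^{\epsilon-1/2}h^q)$, and $h^{2q}=o(n^{-1/2})$ because $2q>d_0$. Lemmas 3 and 4 give, uniformly in such $h$ and in $\theta$,

$$U_n(B_0,h)=\mathbb P_n\ell_{B_0}+o_p(n^{-1/2}),\qquad \nabla U_n=\nabla U+o_p(1),\qquad \nabla\widehat\rho=o_p(n^{-1/2}).\tag{A.9}$$

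Here $\ell_{B_0}$ is bounded and centered, so $\|\mathbb P_n\ell_{B_0}\|=O_p(n^{-1/2})$.

**Step 1: The dimension.** Let $\rho_0=\rho(B_0,h_0)\asymp n^{-2q/(2q+d_0)}$. Comparing the minimizer with $(B_0,h_0)$ gives

$$\|U_n(\widetilde B,\widetilde h)\|^2+\widehat\rho(\widetilde B,\widetilde h)\le\rho_0\{1+o_p(1)\}.\tag{A.10}$$

If $d_0=0$, the right side is replaced by $O_p(1/n)$. Both terms on the left are nonnegative with probability tending to one.

For $d<d_0$, Lemma 4 and compactness bound $\|U\|$ away from zero, so the first term excludes these dimensions. For $d>d_0$, we have $\inf\rho\ge c'n^{-2q/(2q+d)}$ for some $c'>0$, so the second term excludes these. Hence $\mathrm{pr}(\widetilde d=d_0)\to1$.

**Step 2: The bandwidth.** Work on the event $\widetilde d=d_0\ge1$. By (A.10), $U(\widetilde B)=o_p(1)$. Lemma 4 and compactness give $\widetilde\theta\to\theta_0$, and so $\beta(\widetilde B)\to\beta(B_0)$, in probability. With $s=\widetilde h/h_0$, (A.10) now yields

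$$\frac{\rho(B_0,\widetilde h)}{\rho_0}=\frac{d_0s^{2q}+2qs^{-d_0}}{2q+d_0}\le1+o_p(1).$$

The middle expression equals one at $s=1$, and is strictly decreasing before that point and strictly increasing after it. Hence $s\to1$ in probability.

**Step 3: Normality.** With probability tending to one, $\widetilde\theta$ is interior and $\widetilde h\in[h_0/2,2h_0]$. The first-order condition and (A.9) give

$$\langle\nabla U_n(\widetilde B,\widetilde h),U_n(\widetilde B,\widetilde h)\rangle=-\tfrac12\nabla\widehat\rho(\widetilde B,\widetilde h)=o_p(n^{-1/2}).$$

Write $U_n(\widetilde B,\widetilde h)-U_n(B_0,\widetilde h)$ as the integral of $\nabla U_n$ along the segment from $\theta_0$ to $\widetilde\theta$. By (A.9) and continuity of $\nabla U$,

$$\{\Omega+o_p(1)\}\,\mathrm{vec}(\widetilde\theta-\theta_0)=-\mathbb P_n\Psi+o_p(n^{-1/2}).$$

The matrix $\Omega$ is nonsingular by Lemma 4, and $\Psi$ is bounded with mean zero. The central limit theorem completes the proof. ∎
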